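# On the Operating Characteristics of Minimax Detection of Gaussian Sequences with Uncertain Means and Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** White Gaussian noise is tested against an arbitrary set of Gaussian distributions whose covariance eigenvalues are at least $\kappa^{-2}$, $\kappa\ge1$. We ask how the minimax miss probability $\beta$ can depend on the false alarm probability $\alpha=1-\Phi(z)$. For $\alpha\le1/2$ we find all possible dependences. Up to a dimension-free error of order $\ln\ln(1/\alpha\beta)$, the functions $z\mapsto\ln\beta$ are exactly the nonpositive nondecreasing functions that become convex after adding $\kappa^2z^2/2$. We also prove that $\Phi^{-1}(\beta)$ has slope at most $\kappa$ in $z$, which is sharp. As a consequence, we find all possible second-order terms in Stein's lemma for such sets.

## 1. Introduction and the Main Results

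### 1.1. Problem Setting

An observation $\mathbf x\in\mathbb R^n$ is used to decide between the hypotheses
$$
\mathcal H_0:\ \mathbf x\sim P=\mathcal N(\mathbf 0,\mathbf I_n),\qquad
\mathcal H_1:\ \mathbf x\sim Q_{\mathbf a,\mathbf V}=\mathcal N(\mathbf a,\mathbf V),\quad(\mathbf a,\mathbf V)\in\mathcal F,
$$
where $\mathcal F$ is a given nonempty set of means and covariance matrices. A decision rule accepts $\mathcal H_0$ with probability $\psi(\mathbf x)$. It has level $\alpha$ if $\int\psi\,dP\ge1-\alpha$. The minimax miss probability is
$$
\beta(\alpha,\mathcal F)=\inf_{\psi\text{ of level }\alpha}\ \sup_{(\mathbf a,\mathbf V)\in\mathcal F}\int\psi\,dQ_{\mathbf a,\mathbf V},\qquad 0<\alpha<1 .
$$

Burnashev [1], continuing [2, 3], fixes $\alpha$ and studies when $\mathcal F$ has the same exponent of $\beta$ as a single pair. The dependence on $\alpha$ is estimated in [1, §4.1] for a single pair only. Under a variance condition it is shown there that
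$$
-\frac{D+1}{1-\alpha}\le\ln\beta\le-D+C\sqrt{D/\alpha},\qquad D=D(P\|Q_{\mathbf a,\mathbf V}).\tag{1}
$$

Here we fix the set and vary $\alpha$. *Which functions $\alpha\mapsto\beta(\alpha,\mathcal F)$ can occur, as $n$ and $\mathcal F$ range over all possibilities?*

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. Put
$$
\alpha=\bar\Phi(z),\qquad \ell(z)=\ln\beta(\alpha,\mathcal F),\qquad b(z)=\Phi^{-1}(\beta(\alpha,\mathcal F)).
$$

### 1.2. Assumptions

Our only assumption is that, for a fixed $\kappa\ge1$,
$$
\mathbf V\ge\kappa^{-2}\mathbf I_n\quad\text{for all }(\mathbf a,\mathbf V)\in\mathcal F.\tag{2}
$$
The means and the large eigenvalues are unrestricted, and the matrices need not commute. The letter $C$ denotes positive constants that depend only on $\kappa$.

*Remark 1.* Using only nonrandomized rules, as in [1], gives the same $\beta$. Indeed, every density $q$ involved satisfies $\int|\nabla q|\le\kappa\sqrt n$. Replace $\psi$ by an indicator with the same Lebesgue integral over each cube of a fine grid. This changes all error probabilities uniformly little, and $\beta$ is convex, hence continuous, in $\alpha$.

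### 1.3. Main results

**Definition 1.** The class $\mathcal L_\kappa$ consists of the nondecreasing functions $H:[0,\infty)\to(-\infty,0]$ for which $H(z)+\kappa^2z^2/2$ is convex.

**Theorem 1.** (a) *For every $n$ and every $\mathcal F$ satisfying (2), there is $H\in\mathcal L_\kappa$ such that*
$$
|\ell(z)-H(z)|\le C\ln\bigl(2+z+|H(z)|\bigr)\qquad\text{for all }z\ge0.\tag{3}
$$
(b) *Conversely, for every $H\in\mathcal L_\kappa$ and every $n\ge2$, there is a set $\mathcal F$ satisfying (2) and (3).*

It follows from (3) that the error is at most $C\ln\ln(1/\alpha\beta)$. When $\alpha,\beta\ge e^{-O(n)}$, it is therefore $O(\ln n)$, whether $\alpha$ is fixed, vanishes slowly, or is exponentially small. Within this error, every problem has the same operating characteristic as a two-dimensional one.

The next statement has no remainder and holds for all $\alpha\in(0,1)$.

**Theorem 2.** *Under (2), for all real $z_1<z_2$,*
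$$
0\le b(z_2)-b(z_1)\le\kappa\,(z_2-z_1).\tag{4}
$$
*For each pair $z_1<z_2$, the constant $\kappa$ is best possible.*

For fixed $\alpha\le 1/2$, Theorem 1 determines the possible second-order terms.

**Corollary 1.** *Let sets $\mathcal F_n$ satisfy (2), and suppose that $\rho_n=\sqrt{-2\ell_n(0)}\to\infty$. Then a subsequence of*
$$
G_n(z)=\frac{\ell_n(z)-\ell_n(0)}{\rho_n}
$$
*converges locally uniformly on $[0,\infty)$. The limits that can occur are exactly the convex functions $G$ with $G(0)=0$ and slopes in $[0,\kappa]$.*

Slopes below one on normal probability axes were observed numerically for orthogonal signals in [4]. Second-order terms that are nonlinear in $z$ are known for divergence tests on finite alphabets [5].

For $\kappa=1$, the log-likelihood ratio of any mixture of alternatives is convex. By Ehrhard's inequality [6], it has the law of an increasing convex function of one normal variable. This fact is used in [7] for tail bounds, and for $\kappa=1$ it gives Theorem 1(a) and (4) in a few lines.

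The difficulty is the case $\kappa>1$, where the log-likelihood ratio is only semiconvex. An example of van Handel [7, §4] shows that its monotone rearrangement need not be semiconvex. Theorem 1(a) shows that for $\ln\beta$ the failure is at most logarithmic.

The closest dimension-free results known to us for $\kappa>1$ bound the tail of the likelihood ratio: $P\{q/p>\eta\}\le C/(\eta\sqrt{\ln\eta})$. This is due to Eldan and Lee [8] (with an extra iterated-logarithm factor) and Lehec [9]; Shaposhnikov [10] obtained $C=\kappa/\sqrt2$. These bounds concern thresholds $\eta>1$, whereas in the setting of [1] the threshold is exponentially small. Theorem 2 comes from an inequality, (15), that holds at every threshold.

In §2 we prove an auxiliary reduction to low dimension. Theorems 1 and 2 are proved in §3 and §4. Corollary 1 and other particular cases are treated in §5.

## 2. Auxiliary Theorem

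Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$, let $\zeta\sim\gamma_1$, and put $K=\kappa^2-1$. We use Ehrhard's inequality in the following form ([6]; see [7, Lemma 3.1]):
$$
h:\mathbb R^k\to\mathbb R\ \text{convex}\quad\Longrightarrow\quad y\mapsto\Phi^{-1}(\gamma_k\{h\le y\})\ \text{concave}.\tag{5}
$$

The rules of level $\alpha$ form a convex weak-\* compact subset of $L_\infty$. By the minimax theorem [11],
$$
\beta(\bar\Phi(z),\mathcal F)=\sup_Q\beta_Q(z).\tag{6}
$$
Here $Q$ runs over finite mixtures of alternatives from $\mathcal F$, and $\beta_Q(z)$ is the least miss probability against $Q$ at level $\bar\Phi(z)$.

For such a mixture put $f=\ln(dQ/dP)$. This function is real analytic, and $e^{f(\mathbf x)}=O(e^{\theta|\mathbf x|^2})$ for some $\theta<1/2$. By (2), $e^{f(\mathbf x)+K|\mathbf x|^2/2}$ is a sum of log-convex functions. Hence $f$ is *$K$-semiconvex*, meaning that $f+K|\mathbf x|^2/2$ is convex.

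If $Q=P$, then $\beta_Q=\Phi$. Otherwise the law of $f$ under $P$ has no atoms and has connected support. The relation $P\{f\le g(z)\}=\Phi(z)$ then defines a continuous increasing function $g$, and the Neyman–Pearson lemma gives
$$
\beta_Q(z)=\int_{-\infty}^ze^{g(t)}\varphi(t)\,dt.\tag{7}
$$

The next theorem is a Gaussian form of the localization method of Lovász and Simonovits [12]. The idea of splitting a Gaussian measure only in directions that preserve given quantities comes from stochastic localization; see Eldan [13] and Klartag [14]. We give a direct proof of the version we need.

**Theorem 3.** *Let $u_1,\dots,u_k$ and $w\ge0$ be continuous functions on $\mathbb R^n$, each of order $O(e^{\theta|\mathbf x|^2})$ with $\theta<1/2$. For every $\delta>0$ there is a 1-Lipschitz affine map $T:\mathbb R^k\to\mathbb R^n$ such that*
$$
\Bigl|\int u_i\circ T\,d\gamma_k-\int u_i\,dP\Bigr|\le\delta\quad(1\le i\le k),\qquad
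\int w\circ T\,d\gamma_k\le\int w\,dP+\delta .
$$

**Proof.** Let $U_i(\mathbf m,\Sigma)$ and $W(\mathbf m,\Sigma)$ be the integrals of $u_i$ and $w$ under $\mathcal N(\mathbf m,\Sigma)$. Let $U_i^0$ and $W^0$ be their values at $(\mathbf 0,\mathbf I_n)$. For $\mathbf m\in\mathbb R^n$ and $0\le\Sigma\le\mathbf I_n$, put
$$
\Gamma=W+\frac{W^0+\delta}{\delta}\sum_{i=1}^k|U_i-U_i^0|+\frac{\delta}{2n}\bigl(|\mathbf m|^2+2\operatorname{tr}\Sigma\bigr).
$$
This function is continuous and tends to infinity with $|\mathbf m|$, so it has a minimum point $(\mathbf m,\Sigma)$. There $\Gamma\le\Gamma(\mathbf 0,\mathbf I_n)=W^0+\delta$. Hence $W\le W^0+\delta$ and $|U_i-U_i^0|\le\delta$. It remains to show that $\operatorname{rank}\Sigma\le k$. We can then take $T\mathbf s=\mathbf m+\mathbf B\mathbf s$, where $\mathbf B$ is an $n\times k$ matrix with $\mathbf B\mathbf B'=\Sigma$.

Suppose the rank exceeds $k$. Let $\boldsymbol\xi\sim P$ and $X=\mathbf m+\Sigma^{1/2}\boldsymbol\xi$. The range of $\Sigma$ contains a unit vector $\mathbf e$ satisfying the $k$ linear conditions $\mathbf E[(\mathbf e,\boldsymbol\xi)u_i(X)]=0$. Put $\mathbf v=\Sigma^{1/2}\mathbf e\ne\mathbf 0$.

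For $|t|\le1/2$, the density of $\mathcal N(t,1-t^2)$ with respect to $\gamma_1$ is
$$
r_t(s)=\frac1{\sqrt{1-t^2}}\exp\frac{2ts-t^2s^2-t^2}{2(1-t^2)}=1+ts+O\bigl(|t|^3(1+s^6)\bigr).
$$
The $t^2$ term cancels, and the remainder is uniform because $r_t(s)$ is bounded. Under the weight $r_t((\mathbf e,\boldsymbol\xi))$, the vector $X$ has law $\mathcal N(\mathbf m+t\mathbf v,\Sigma-t^2\mathbf v\mathbf v')$. Along this curve of parameters, each $U_i$ changes by $O(|t|^3)$, and $W$ changes by a linear term plus $O(|t|^3)$. Therefore
$$
\Gamma(t)+\Gamma(-t)-2\Gamma(0)=-\frac\delta n\,t^2|\mathbf v|^2+O(|t|^3)<0
$$
for small $t\neq0$. This contradicts minimality. ∎

Note that $f\circ T$ is again analytic and $K$-semiconvex.

For Theorem 2 we also need a one-dimensional inequality. Put $J=\varphi\circ\Phi^{-1}$ and $\hat J(u,v)=(u+v)J\bigl(\frac u{u+v}\bigr)$. The concave function $J$ is the minimum of its tangents, which gives
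$$
\hat J(u,v)=\min_{t\in\mathbb R}\bigl[u\,\mathbf E(\zeta-t)_++v\,\mathbf E(t-\zeta)_+\bigr],\qquad u,v>0.\tag{8}
$$
The minimum is attained at $\Phi(t)=u/(u+v)$. In particular, $\hat J$ increases in each argument.

**Lemma 1.** *Let $F$ be smooth and $K$-semiconvex on $\mathbb R$, with $\int e^Fd\gamma_1<\infty$. Let $A=\{F<0\}$, and suppose $0<\gamma_1(A)<1$. Then*
$$
J(\gamma_1(A))\le\kappa\,\hat J\Bigl(\int_Ae^Fd\gamma_1,\ \int_{A^c}e^Fd\gamma_1\Bigr).
$$

The proof is in the Appendix.

## 3. Proof of Theorem 1

We first show that each $H\in\mathcal L_\kappa$ has the form
$$
H(z)=-\inf_{(m,c)\in S}\Bigl[c+\frac{\kappa^2}2(m-z)_+^2\Bigr],\qquad \varnothing\ne S\subset[0,\infty)^2 .\tag{9}
$$
Let $s\ge0$ be the right derivative of $H$ at $z_0$, and let $m=z_0+s/\kappa^2$. By semiconvexity there is $c$ such that $H(z)\ge-c-\kappa^2(m-z)^2/2$, with equality at $z_0$. For $z\ge m$ we have $0\ge H(z)\ge H(m)\ge-c$. Collecting these pairs over all $z_0$ gives (9). Conversely, every function (9) belongs to $\mathcal L_\kappa$.

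By (9), $\sqrt{-2H}$ is an infimum of $\kappa$-Lipschitz functions. Hence
$$
0\le H(z+t)-H(z)\le\kappa t\sqrt{2|H(z)|},\qquad t\ge0.\tag{10}
$$

In both parts of the proof, once $H$ and $z\ge0$ are given, we write
$$
\varepsilon=\bigl(2+z+|H(z)|\bigr)^{-1},\qquad L=\ln(1/\varepsilon).
$$
By (10), $H(z+4\varepsilon)\le H(z)+C$. We repeatedly use the following fact. For $t\ge0$, any subinterval of $[t-3\varepsilon,t]$ of length $\varepsilon$ has $\gamma_1$-measure at least $\varepsilon e^{-t^2/2}/C$. The same holds for $[t,t+\varepsilon]$ if $t\le z$.

### 3.1. "Inner bound": every $H\in\mathcal L_\kappa$ occurs

Take $S$ from (9). To each $(m,c)\in S$ assign the pair
$$
\mathbf a=(m,0,\dots,0),\qquad\mathbf V=\operatorname{diag}(\kappa^{-2},e^{2c},1,\dots,1),
$$
and let $\mathcal F$ be the set of these pairs. It satisfies (2).

For the upper bound, accept $\mathcal H_0$ on $\{x_1\le z+\varepsilon,\ |x_2|\le R\}$, where $R^2=z^2+CL$. If $C$ is large enough, this rule has level $\bar\Phi(z)$. Its miss probability is at most
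$$
\Phi\bigl(\kappa(z+\varepsilon-m)\bigr)\,Re^{-c}\le Re^{H(z+\varepsilon)} .
$$
Thus $\ell(z)\le H(z)+CL$.

For the lower bound, choose $(m,c)$ within 1 of the infimum in (9). Put $t=\min(m,z)$ and $B=\{t-\varepsilon\le x_1\le R\}$, where now $R^2=t^2+CL$ with $C$ large. Every rule of level $\bar\Phi(z)$ satisfies
$$
\int_B\psi\,dP\ge P(B)-\bar\Phi(t)\ge\varepsilon e^{-t^2/2}/C .
$$
On $B$ we have $x_1^2\ge t^2-2$ and $(x_1-m)^2\le((m-z)_++\varepsilon)^2+(R-t)^2$. Also $(R-t)^2\le CL$ and $\varepsilon(m-z)_+\le C$. So on $B$,
$$
\ln\frac{dQ_{\mathbf a,\mathbf V}}{dP}\ge-c+\frac{x_1^2}2-\frac{\kappa^2}2(x_1-m)^2\ge H(z)+\frac{t^2}2-CL .
$$
The last two displays give $\ell(z)\ge H(z)-CL$. This proves (b).

### 3.2. "Outer bound": no other functions occur

Given $\mathcal F$, define
$$
H(z)=\inf\Bigl[\lambda_1\ell(z_1)+\lambda_2\ell(z_2)+\frac{\kappa^2}2\lambda_1\lambda_2(z_1-z_2)^2\Bigr],\tag{11}
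$$
where the infimum is over convex combinations $z=\lambda_1z_1+\lambda_2z_2$ with $z_i\ge0$. Then $H+\kappa^2z^2/2$ is the convex envelope of $\ell+\kappa^2z^2/2$ on $[0,\infty)$, and $\ell(0)\le H\le\ell\le0$. Multiplying both $z_i$ by a factor in $[0,1]$ does not increase the bracket, so $H$ is nondecreasing. Thus $H\in\mathcal L_\kappa$.

By (6), it remains to prove that $\ln\beta_Q(z)\le H(z)+CL$ for each mixture $Q$. If $Q=P$, then $H\ge\ell(0)\ge-\ln2$ and the claim is trivial. Let $Q\ne P$.

*Step 1: choice of a threshold.* Let $u$ maximize $g(t)-t^2/2$ on $[0,z]$, and put $y_0=g(u)$. By (7) and the monotonicity of $g$,
$$
\beta_Q(t)\le(1+t)\,e^{y_0-u^2/2},\qquad0\le t\le z.\tag{12}
$$
In particular,
$$
P\{f>y_0-1\}\le\bar\Phi(u)+e^{1-y_0}\beta_Q(u)<4(1+u)e^{-u^2/2}.
$$
Take any convex combination $u+4\varepsilon=\lambda_1z_1+\lambda_2z_2$ with $z_i\ge0$, and put $y_i=g(z_i-\varepsilon)$. Keeping only the interval $[z_i-\varepsilon,z_i]$ in (7), we obtain
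$$
y_i\le\ell(z_i)+z_i^2/2+CL,\qquad i=1,2.\tag{13}
$$

*Step 2: reduction to $\mathbb R^4$.* We claim that some $K$-semiconvex function $F=f\circ T$ on $\mathbb R^4$ satisfies
$$
\begin{aligned}
&\text{(i)}\quad\gamma_4\{F\le y_i\}>\Phi(z_i-2\varepsilon),\quad i=1,2,\\
&\text{(ii)}\quad\gamma_4\{F\le y_0\}<\Phi(u+\varepsilon),\\
&\text{(iii)}\quad\gamma_4\{F>y_0-1\}<4(1+u)e^{-u^2/2}.
\end{aligned}
$$
These four strict inequalities hold for $f$ under $P$. Since the law of $f$ has no atoms, they remain strict when the indicators are replaced by suitable bounded continuous functions of $f$: minorants in (i), and majorants in (ii) and (iii). Theorem 3 with $k=4$, $w=0$ and small $\delta$ proves the claim.

*Step 3: Ehrhard's inequality.* The function $h=F+K|\mathbf x|^2/2$ is convex. We have $\gamma_4\{|\mathbf x|>R\}=(1+R^2/2)e^{-R^2/2}$. For
$$
R_i^2=z_i^2+C\ln\frac{2+z_i}\varepsilon
$$
with $C$ large, this probability is at most $\Phi(z_i-2\varepsilon)-\Phi(z_i-3\varepsilon)$. So (i) gives $\gamma_4\{h\le y_i+KR_i^2/2\}\ge\Phi(z_i-3\varepsilon)$. By (5),
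$$
\gamma_4\{h\le Y\}\ge\Phi(u+\varepsilon),\qquad Y=\sum_i\lambda_i\bigl(y_i+KR_i^2/2\bigr).
$$
Comparing with (ii), we find a point $\mathbf x$ with $h(\mathbf x)\le Y$ and $F(\mathbf x)>y_0$. Concavity of the logarithm gives $\sum_i\lambda_i\ln(2+z_i)\le CL$. Together with (13), this yields
$$
y_0+\frac K2|\mathbf x|^2\le\sum_i\lambda_i\Bigl(\ell(z_i)+\frac{\kappa^2}2z_i^2\Bigr)+CL.\tag{14}
$$

*Step 4: the point $\mathbf x$ is far from the origin.* We show that $|\mathbf x|^2\ge u^2-CL$. We may assume $|\mathbf x|\le u$. Let $r=1/(\kappa(1+u))$, and consider the half-ball
$$
\{\mathbf x+\mathbf v:\ |\mathbf v|\le r,\ (\nabla F(\mathbf x),\mathbf v)\ge0\}.
$$
On it, semiconvexity gives $F\ge F(\mathbf x)-Kr^2/2>y_0-1$. Its $\gamma_4$-measure is at least $r^4e^{-|\mathbf x|^2/2}/C$. The required bound now follows from (iii).

Substitute this bound into (14) and take the infimum over the convex combinations. Since $(u+4\varepsilon)^2\le u^2+C$, definition (11) gives
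$$
y_0-u^2/2\le H(u+4\varepsilon)+CL\le H(z+4\varepsilon)+CL\le H(z)+CL .
$$
By (12), $\ln\beta_Q(z)\le H(z)+CL$. Theorem 1 is proved. ∎

## 4. Proof of Theorem 2

By (6), it suffices to prove (4) for $b_Q=\Phi^{-1}(\beta_Q)$. The case $Q=P$ is trivial. Otherwise, by (7), the inequality $b_Q'(z)\le\kappa$ reads
$$
e^{g(z)}\varphi(z)\le\kappa\,\varphi(b_Q(z)).\tag{15}
$$

Fix $z$ and write $t=b_Q(z)$, $l_1=\mathbf E(\zeta-t)_+$, $l_2=\mathbf E(t-\zeta)_+$ and $f_0=f-g(z)$. For $\tau>0$, let $\chi$ be a continuous nonincreasing function equal to 1 on $(-\infty,-\tau]$ and to 0 on $[\tau,\infty)$. Put
$$
u_1=\chi(f_0),\qquad w=e^{f_0}\bigl(l_1u_1+l_2(1-u_1)\bigr).
$$
As $\tau\to0$, we have $\int u_1\,dP\to\Phi(z)$ and, by (8), $\int w\,dP\to e^{-g(z)}\varphi(t)$.

Apply Theorem 3 with $k=1$ and $\delta=\tau$. Put $F=f_0\circ T$ and $\pi=\int\chi(F)\,d\gamma_1$. Then $\pi\to\Phi(z)$, so $0<\pi<1$ for small $\tau$. We claim that
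$$
e^{-\tau}J(\pi)\le\kappa\Bigl[\int w\circ T\,d\gamma_1+|l_1-l_2|(e^\tau-1)\Bigr].\tag{16}
$$

If $F$ is constant, then $|F|<\tau$, and (16) follows from (8). Otherwise $F$ is analytic and nonconstant, so its law has no atoms. Hence $A=\{F<y\}$ has measure $\pi$ for some $y\in[-\tau,\tau]$. Lemma 1, applied to $F-y$, and (8) give
$$
e^{y}J(\pi)\le\kappa\int e^F(l_1\mathbf 1_A+l_2\mathbf 1_{A^c})\,d\gamma_1 .
$$
The function $\mathbf 1_A-\chi(F)$ has zero mean and vanishes where $|F|>\tau$. Therefore $|\int e^F(\mathbf 1_A-\chi(F))\,d\gamma_1|\le e^\tau-1$, which proves (16). Letting $\tau\to0$ gives (15).

For sharpness, take $n=1$ and the single alternative $\mathcal N(m,\kappa^{-2})$, with $m\to\infty$. If $\kappa=1$, then $b(z)=z-m$. If $\kappa>1$, the optimal rule rejects $\mathcal H_0$ on an interval whose midpoint exceeds $m$ and whose left endpoint $s$ tends to $z$. So $\beta$ lies between $\Phi(\kappa(s-m))$ and $2\Phi(\kappa(s-m))$. Hence $b(z)=\kappa(z-m)+o(1)$ for each $z$. ∎

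## 5. Examples. Particular cases

### 5.1. Fixed false alarm probability

We prove Corollary 1. By Theorem 1(a), $\ell_n=H_n+O(\ln\rho_n)$ on bounded intervals. By (10), the functions $(H_n-H_n(0))/\rho_n$ have slopes in $[0,\kappa+o(1)]$. They become convex after adding $\kappa^2z^2/(2\rho_n)$. The Arzelà–Ascoli theorem gives a convergent subsequence, and every limit has the stated properties.

Conversely, write a given $G$ as the supremum of its supporting lines $sz-d$, where $0\le s\le\kappa$ and $d\ge0$. For $\rho>0$, let $S$ consist of the corresponding pairs
$$
m=\frac{s\rho}{\kappa^2},\qquad c=\frac{\rho^2}2\Bigl(1-\frac{s^2}{\kappa^2}\Bigr)+\rho d.\tag{17}
$$
The function (9) then differs from $-\rho^2/2+\rho G(z)$ by at most $\kappa^2z^2/2$. It remains to apply Theorem 1(b) and let $\rho\to\infty$. ∎

### 5.2. Unknown mean and known covariance matrix

The sets of §3.1 use very large variances. For Corollary 1 these are not needed. Let $\mathbf V=\operatorname{diag}(\kappa^{-2},1,\dots,1)$ be known. Take $S$ from (17) with $\rho^2$ proportional to $n$, and put $\tau=\sqrt{2\ln n}$. Let the possible means be
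$$
m\mathbf e_1+(\tau+\sqrt{2c})\,\mathbf e_j,\qquad(m,c)\in S,\quad2\le j\le n .
$$

Fix $z\ge0$ and a small $\delta>0$. Under $P$, $\max_{j\ge2}x_j-\tau\to0$ in probability. So for large $n$, the region $\{x_1\le z+\delta,\ \max_{j\ge2}x_j\le\tau+\delta\}$ has level $\bar\Phi(z)$. Gaussian tail bounds for this region give $\ell_n(z)\le H(z)+O(\delta\rho)$.

Next fix $R$ with $\bar\Phi(R)<\Phi(z)-\Phi(z-\delta)$. Every rule of level $\bar\Phi(z)$ has $\int_{B_j}\psi\,dP\ge\mathrm{const}/n$ for one of the sets
$$
B_j=\{z-\delta\le x_1\le R,\ x_j\ge\tau-\delta\}.
$$
For this $j$ and a pair $(m,c)$ nearly optimal in (9), the log-likelihood ratio on $B_j$ is at least $H(z)-O(\delta\rho)-O(1)$.

Since $\delta$ is arbitrary, $\ell_n(z)=-\rho^2/2+\rho G(z)+o(\sqrt n)$. Thus all the second-order terms already occur when only the mean is uncertain.

### 5.3. Rate of convergence in Stein's lemma

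Let $D(\mathcal F)=\inf_QD(P\|Q)$, where the infimum is over the finite mixtures in (6). Theorem 2 gives the following counterpart of (1), valid for every set satisfying (2) and every $\alpha$:
$$
\Bigl|\Phi^{-1}(\beta(\alpha,\mathcal F))+\sqrt{2D(\mathcal F)}\Bigr|\le\kappa\bigl(|\Phi^{-1}(\alpha)|+3\bigr).\tag{18}
$$

By (6), it is enough to prove this for one mixture $Q\ne P$. We have $D=D(P\|Q)=-\mathbf Eg(\zeta)$. From (7) and (15),
$$
-\tfrac12(|b_Q(z)|+2)^2\le\ln\Phi(b_Q(z))\le g(z)\le\ln\kappa+\tfrac12\bigl(z^2-b_Q(z)^2\bigr).
$$
Put $N=(\mathbf Eb_Q(\zeta)^2)^{1/2}$. Averaging gives $N-\kappa\le\sqrt{2D}\le N+2$. Since $b_Q(0)\le0$, inequality (4) gives $|N+b_Q(0)|\le\kappa$. Hence $|b_Q(0)+\sqrt{2D}|\le3\kappa$, and a second use of (4) proves (18).

In particular, for fixed $\alpha$ we have $\ln\beta=-D(\mathcal F)+O(\sqrt{D(\mathcal F)}+1)$, uniformly in $n$ and $\mathcal F$.

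## Appendix. Proof of Lemma 1

Write $\gamma=\gamma_1$ and $q=e^F\varphi$. Let $Q$ now denote the measure with density $q$, and put $Z=Q(\mathbb R)$ and $\theta=\kappa Z$. Define $a$ and $b$ by $\gamma(A)=\Phi(a)$ and $Q(A)=Z\Phi(b)$. We must prove
$$
\varphi(a)\le\theta\varphi(b).\tag{19}
$$
Since $Q(A)\le\gamma(A)$ and $Q(A^c)\ge\gamma(A^c)$, we have $b\le a$.

*Step 1: one component.* Let $E=(s,t)$ be a component of $A$, and define $a_0$ by $\gamma(E)=\Phi(a_0)$. At a finite endpoint $r$ we have $F(r)=0$. Since $(\ln q)''\ge-\kappa^2$,
$$
q\Bigl(r+\frac{x-r}\kappa\Bigr)\ge\varphi(x)\,e^{\mu_r(x-r)}\quad\text{for all }x,\qquad\mu_r=r+\frac{F'(r)-r}\kappa.\tag{20}
$$
Call $E$ *regular* if $\mu_s\le0\le\mu_t$; conditions at infinite endpoints are omitted. A component containing 0 is regular, because $F'(s)\le0\le F'(t)$.

If $E$ is not regular, the exponential factor in (20) is at least 1 on $E$ for one of the endpoints. Integrating over $E$ gives
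$$
\gamma(E)\le\kappa Q(E).\tag{21}
$$

If $E$ is regular, put $h(x)=\max_r\mu_r(x-r)$, the maximum being over the finite endpoints. When both are finite, the two linear functions meet at a point of $[s,t]$. Use (20) with $r=s$ to the left of that point and with $r=t$ to the right. The contracted images of the two parts do not overlap, and each contraction keeps points of $E$ in $E$ and points of $E^c$ in $E^c$. When $E$ is a half-line, use (20) on all of $\mathbb R$. In both cases
$$
\kappa Q(E)\ge\int_Ee^hd\gamma,\qquad\kappa Q(E^c)\ge\int_{E^c}e^hd\gamma.\tag{22}
$$

Suppose first that the slopes $\mu_r$ are nonzero. Then $E=\{h<0\}$. By (5), $h$ has the law of $\tilde h(\zeta)$, where $\tilde h$ is convex and increasing and $\tilde h(a_0)=0$. So $\tilde h(x)\ge\nu(x-a_0)$ for some $\nu\ge0$. The two integrals in (22) are therefore at least $M\Phi(a_0-\nu)$ and $M\bar\Phi(a_0-\nu)$, where $M=e^{\nu^2/2-\nu a_0}$.

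It follows that $\hat J$ of the two integrals is at least $M\varphi(a_0-\nu)=\varphi(a_0)$, and that their sum is at least 1 when $a_0\le0$. Both conclusions extend to zero slopes by continuity. Thus, for regular $E$,
$$
J(\gamma(E))\le\theta J(Q(E)/Z),\qquad\text{and}\qquad\theta\ge1\ \text{ if }a_0\le0.\tag{23}
$$

*Step 2: the case $\theta\ge1$.* If $b\ge0$, then (19) follows from $b\le a$. Let $b<0$. Define $\Psi:[0,1]\to[0,1/2]$ by $J(\Psi(x))=J(x)/\theta$. Then
$$
\Psi'(\Phi(x))=-\frac{x}{\theta\sqrt{x^2+2\ln\theta}}\qquad(x\ne0).
$$
So $\Psi$ is concave, $\Psi(0)=0$, and $\Psi(x)\le x/\theta$. In particular, $\Psi$ is countably subadditive.

By (21) and (23), every component satisfies $Q(E)/Z\ge\Psi(\gamma(E))$. Summing over the components gives $\Phi(b)\ge\Psi(\Phi(a))$. Since $J$ increases on $[0,1/2]$, this is (19).

*Step 3: the case $\theta<1$.* Integrating $q(x)\ge q(0)\exp(F'(0)x-\kappa^2x^2/2)$ gives $q(0)\le\theta\varphi(0)<\varphi(0)$. Hence $0\in A$. Let $E$ be the component containing 0, which is regular, and write $Q(E)=Z\Phi(b_0)$.

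Put $R(x)=\sqrt{x^2+2\ln\theta}$. By (23), $a_0>0$ and $|b_0|\le R(a_0)$. Also $a\ge a_0$, and (19) is equivalent to $|b|\le R(a)$. One side is immediate:
$$
b\ge b_0\ge-R(a_0)\ge-R(a).
$$

For the other side, consider $\Delta(x)=Z\bar\Phi(R(x))-\bar\Phi(x)$ on $[a_0,\infty)$. We have $\Delta(\infty)=0$ and
$$
\Delta'(x)=\varphi(x)\Bigl(1-\frac{x}{\kappa R(x)}\Bigr).
$$
The ratio $x/R(x)$ decreases, so $\Delta'$ can change sign only from minus to plus. Therefore $\Delta(a)\le\max\{\Delta(a_0),0\}$.

Since $b_0\le R(a_0)$, we have $\Delta(a_0)\le(Q-\gamma)(E^c)$. The set $A^c=\{q\ge\varphi\}$ maximizes $Q-\gamma$ among all sets. Consequently,
$$
Z\bar\Phi(R(a))-\bar\Phi(a)=\Delta(a)\le(Q-\gamma)(A^c)=Z\bar\Phi(b)-\bar\Phi(a).
$$
Hence $b\le R(a)$, and (19) follows. ∎

## References

1. Burnashev, M.V., On Minimax Detection of Gaussian Stochastic Sequences with Imprecisely Known Means and Covariance Matrices, *Probl. Inf. Transm.*, 2022, vol. 58, no. 3; arXiv:2302.13254.
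2. Burnashev, M.V., On Minimax Detection of Gaussian Stochastic Sequences and Gaussian Stationary Signals, *Probl. Inf. Transm.*, 2021; arXiv:2104.06355.
3. Zhang, W. and Poor, H.V., On Minimax Robust Detection of Stationary Gaussian Signals in White Gaussian Noise, *IEEE Trans. Inform. Theory*, 2011, vol. 57; arXiv:1004.5479.
4. Nolte, L.W. and Jaarsma, D., More on the Detection of One of $M$ Orthogonal Signals, *J. Acoust. Soc. Amer.*, 1967, vol. 41.
5. Harsha, K.V., Ravi, J., and Koch, T., On the Second-Order Asymptotics of the Hoeffding Test and Other Divergence Tests, arXiv:2403.03537.
6. Ehrhard, A., Symétrisation dans l'espace de Gauss, *Math. Scand.*, 1983, vol. 53, pp. 281–301.
7. Gozlan, N., Madiman, M., Roberto, C., and Samson, P.-M., Deviation Inequalities for Convex Functions Motivated by the Talagrand Conjecture, arXiv:1706.08688.
8. Eldan, R. and Lee, J.R., Regularization under Diffusion and Anticoncentration of the Information Content, *Duke Math. J.*, 2018, vol. 167; arXiv:1410.3887.
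9. Lehec, J., Regularization in $L_1$ for the Ornstein–Uhlenbeck Semigroup, *Ann. Fac. Sci. Toulouse Math.*, 2016, vol. 25, pp. 191–204.
10. Shaposhnikov, A., Some Remarks on Talagrand's Convolution Conjecture, arXiv:2609.11290.
11. Sion, M., On General Minimax Theorems, *Pacific J. Math.*, 1958, vol. 8, pp. 171–176.
12. Lovász, L. and Simonovits, M., Random Walks in a Convex Body and an Improved Volume Algorithm, *Random Structures Algorithms*, 1993, vol. 4, pp. 359–412.
13. Eldan, R., Analysis of High-Dimensional Distributions Using Pathwise Methods, *Proc. Int. Congress of Mathematicians 2022*, EMS Press, doi:10.4171/icm2022/61.
14. Klartag, B., Eldan's Stochastic Localization and Tubular Neighborhoods of Complex-Analytic Sets, *J. Geom. Anal.*, 2018, vol. 28.
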